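# How adaptation currents can raise the spike rate and reverse the gain of underdamped integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation currents are regarded as intrinsic inhibition: a subthreshold current shifts the input-output (I-O) curve of a neuron, and a spike-triggered current divides it. Here we ask whether these effects can change sign when both currents are present. We study integrate-and-fire neurons with white noise input and no refractory period, without averaging the adaptation current over trials. For the perfect integrate-and-fire model we prove that a spike-triggered current of any given size raises the spike rate for some input if and only if the subthreshold dynamics is underdamped. In that case, at an explicit mean input and for weak noise, the rate is multiplied by a factor that is exponentially large in the inverse noise variance. The same holds for the leaky model if the current increment is measured from the difference between the leak currents at threshold and reset. In underdamped perfect, leaky and exponential models, the rate tends to twice the subthreshold oscillation frequency as the increment grows. Finally, we derive the I-O curve and the variability of inter-spike intervals in a limit of weak damping, for resting voltages below the midpoint of reset and spike voltage. With both currents present the limiting curve has a pole. Thus, for sufficiently weak damping, an increase of the mean input can reduce the spike rate by an arbitrarily large factor.

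## Introduction

Slow K⁺-currents provide negative feedback in many types of neurons. Some are activated by subthreshold depolarization and others by spikes, and the two types shape neuronal responses differently (Benda and Herz 2003; Prescott and Sejnowski 2008). Ladenbauer et al. (2014) compared them for fluctuating inputs. They found that a subthreshold current mainly raises the response threshold, whereas a spike-triggered current reduces the response gain. For the adaptive perfect integrate-and-fire (aPIF) model they obtained an explicit steady-state spike rate. It increases with the mean input and decreases with the spike-triggered increment for all parameter values.

That expression was derived by replacing the adaptation current with its trial average. The average does not register that a strong subthreshold current turns the membrane into a damped oscillator, which every spike-triggered increment then kicks. Rebound spiking in such neurons is well known (Izhikevich 2001; Touboul and Brette 2008). It is also known that an outward current can shorten the period of a regularly firing neuron (Ly et al. 2011; Schwalger and Lindner 2013; Jaffe and Brenner 2018). These results do not determine the long-term rate of a neuron that alternates between spiking and rest under noise. We therefore ask two questions. How much subthreshold adaptation is needed before a spike-triggered current can raise that rate? And can the two currents together push the gain below zero?

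We answer the first question with a sharp condition for the aPIF model, and extend it to the adaptive leaky (aLIF) model with a shifted baseline increment. We then include the adaptive exponential (aEIF) model (Brette and Gerstner 2005) and determine the rate of underdamped neurons for large increments. Finally, we calculate the I-O curve and the variability of inter-spike intervals (ISIs) in a limit of weak damping, where the gain does become negative. The proofs are given in Materials and Methods, and the theorems are collected in Results.

## Materials and Methods

**Neuron models**

With the membrane capacitance set to 1, the voltage $V$ and the adaptation current $w$ obey

$$dV=[-g(V-E_L)+\psi(V)-w+\mu]\,dt+\sigma\,dB,\qquad \tau\,dw=[a(V-E_w)-w]\,dt. \tag{1}$$

Here $B$ is a Brownian motion, $g\ge0$ and $a,\tau,\sigma>0$. When $V$ reaches $V_s$ it is reset to $V_r=V_s-\Delta$, with $\Delta>0$, and $w$ increases by $b\ge0$. The aEIF model has $\psi(V)=g\Delta_Te^{(V-V_T)/\Delta_T}$. The aLIF model has $\psi=0$, and the aPIF model is its special case $g=0$. We sometimes continue a trajectory beyond $V_s$ without resetting it. For this purpose $\psi$ is extended smoothly above $V_s$, with bounded values and derivatives.

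Let $V^*=(\mu+gE_L+aE_w)/(g+a)$ be the resting voltage of the linear part of eq. (1), and put

$$x=V-V^*,\qquad u=a(V^*-E_w)-w,\qquad p=u-gx,\qquad \theta=V_s-V^*.$$

An increase of $\mu$ corresponds to a decrease of $\theta$. We call $p$ the velocity. Between spikes,

$$dx=p\,dt+dJ,\qquad dp=-(\Omega^2x+2\zeta p)\,dt-g\,dJ, \tag{2}$$

where $dJ=\psi\,dt+\sigma\,dB$, $2\zeta=g+1/\tau$ and $\Omega^2=(g+a)/\tau$. A spike maps $(\theta,p)$ to $(x_r,p-\hat b)$, where

$$x_r=\theta-\Delta,\qquad \hat b=b-b_0,\qquad b_0=g\Delta .$$

Write $z=(x,p)$ and let $M$ be the matrix of the linear drift in eq. (2). Up to the first spike time $T$,

$$z(t)=e^{Mt}z(0)+\Xi(t). \tag{3}$$

The term $\Xi$ is the sum of $\sigma G(t)=\sigma\int_0^te^{M(t-s)}(1,-g)^\top dB_s$ and a contribution from $\psi$ bounded by a constant times $\min(t,1)$. The norm $\|z\|=(\Omega^2x^2+p^2)^{1/2}$ does not increase under $e^{Mt}$. We denote by $\kappa(t)$ the voltage component of $e^{Mt}(0,1)^\top$.

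We call the neuron *underdamped* if $\omega^2:=\Omega^2-\zeta^2>0$, that is, if $4a\tau>(1-g\tau)^2$. In this case

$$\kappa(t)=e^{-\zeta t}\frac{\sin\omega t}{\omega},\qquad e^{M\pi/\omega}=-\rho\,\mathrm{Id},\qquad \rho=e^{-\pi\zeta/\omega}. \tag{4}$$

Otherwise $\kappa\ge0$. The letters $c$ and $C$ denote positive constants that do not depend on the parameter being sent to its limit.

**Spike rate and ISI variability**

The neuron starts at $V_r$ with an arbitrary value of $w$. Its spike times are $t_n$, with $t_0=0$. The steady-state rate $r$ and the ISI coefficient of variation (CV) are defined by

$$\frac1r=\lim_{n\to\infty}\frac{\mathbb E t_n}{n},\qquad 1+\mathrm{CV}^2=r^2\lim_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E(t_k-t_{k-1})^2 .$$

All statements below hold whether these limits are read as upper or as lower limits, so no ergodic theorem is needed.

For the aPIF model, the trial-averaged rate $\bar r$ of Ladenbauer et al. (2014) can be written as the positive root of

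$$\frac{2\Delta(\Delta+\tau b)}{a}\,\bar r^2+\Delta(2\theta-\Delta)\,\bar r=\sigma^2. \tag{5}$$

**Subthreshold adaptation alone**

Let $b=0$. We show that $r\le\bar r$ in the aPIF model, and that $r\to0$ as $\mu\to-\infty$ in all three models.

The quantity $x^2+\tau u^2/a$ has drift $\sigma^2-2u^2/a+2x\psi-2gx^2$, and each spike changes it by $-\Delta(2\theta-\Delta)$. We may assume $\mathbb Et_n<\infty$. For $g=0$, Itô's formula and Fatou's lemma give

$$\frac2a\,\mathbb E\int_0^{t_n}u^2dt+n\Delta(2\theta-\Delta)\le C+\sigma^2\,\mathbb Et_n. \tag{6}$$

Also, $\int_0^{t_n}u\,dt=n\Delta-\sigma B(t_n)$ has mean $n\Delta$. By the Cauchy–Schwarz inequality, the expected integral in eq. (6) is at least $n^2\Delta^2/\mathbb Et_n$. Hence $\mathbb Et_n\to\infty$, and division by $\mathbb Et_n$ yields $r\le\bar r$.

For $g>0$, eq. (6) holds with $\sigma^2$ replaced by $\sigma^2+\psi(V_s)^2/(2g)$. In every case $r=O(1/\theta)$ as $\theta\to\infty$.

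**Two auxiliary estimates**

The first estimate is a form of Foster's drift criterion (Meyn and Tweedie 1993).

*Lemma 1.* Let $Y_n$ be a real Markov chain and $W\ge0$ a function with

$$\mathbb E_yW(Y_1)\le W(y)-1+A\,\mathbf 1\{|y|\le K\}.$$

Suppose that from every $|y|\le K$ the chain visits a set $U$ within $n_0$ steps with probability at least $\alpha$. Put

$$\Lambda=\sup_{y\in U}\mathbb E_y\big[(W(Y_1)+An_0/\alpha)\,\mathbf 1\{Y_1\notin U\}\big].$$

Then the expected fraction of steps spent in $U$ has lower limit at least $1/(1+\Lambda)$.

*Proof.* Let $\nu$ be the hitting time of $U$. The expected number of visits to $[-K,K]$ before $\nu$ is at most $n_0/\alpha$. Summing the drift inequality gives $\mathbb E_y\nu\le W(y)+An_0/\alpha$. The mean return time from any point of $U$ is therefore at most $1+\Lambda$. Covering the first $n$ steps by excursions from $U$ gives $n\le\mathbb E\nu+(1+\Lambda)\sum_{k<n}\mathbb P(Y_k\in U)$. ∎

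The second estimate contains the Arrhenius law (Freidlin and Wentzell 1998) in the uniform form that we need.

*Lemma 2.* Consider an underdamped neuron, with $\sigma$ in a bounded range and the other parameters fixed. Uniformly in the initial state,

$$\mathbb E_zT\le e^{C/\sigma^2},\qquad \mathbb E_z\|\Xi(T)\|^2\le C.$$

Suppose also that $\psi=0$ and $\theta>0$. Let $v=\sup_t\operatorname{Var}G_1(t)$ and $I=\theta^2/(2v)$. For every $\eta\in(0,I)$ there is a ball $\mathcal B$ around the origin such that, for small $\sigma$,

$$\sup_z\mathbb E_zT\le e^{(I+\eta)/\sigma^2},\qquad \inf_{z\in\mathcal B}\mathbb E_zT\ge e^{(I-\eta)/\sigma^2}. \tag{7}$$

*Proof.* Fix $L>0$. By eq. (4), the voltage component of $e^{Mt}z$ vanishes at some $t\in[L,L+\pi/\omega]$. Thus

$$\mathbb P_z(T\le L+\pi/\omega)\ge\mathbb P(\Xi_1(t)\ge\theta)\ge e^{-C/\sigma^2}.$$

If $\psi=0$ and $L$ is large, the last bound improves to $e^{-(I+\eta/2)/\sigma^2}$, because $\operatorname{Var}G_1(t)$ increases to $v$. The Markov property gives both upper bounds on $\mathbb E_zT$.

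Next we use the Borell–TIS inequality: the supremum of a centered Gaussian process with variance at most $v$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2v)}$. For a sufficiently small ball $\mathcal B$, a path started in $\mathcal B$ therefore reaches $\theta$ in any given unit time interval with probability at most $e^{-(I-\eta/2)/\sigma^2}$. A union bound gives the lower bound in eq. (7).

In the same way,

$$\mathbb P(\sigma\|G(T)\|>s)\le \mathbb E T/t+C(t+1)e^{-2cs^2/\sigma^2}.$$

Taking $t=e^{cs^2/\sigma^2}$ for large $s$ proves the bound on $\Xi(T)$. ∎

**Ordering of spike times without subthreshold oscillations**

Let $\psi=0$ and $\omega^2\le0$. Consider two neurons with the same input and initial state, and with increments $b_0$ and $b>b_0$. We show that their spike times $s_n$ and $t_n$ satisfy $s_n\le t_n$.

By linearity (the spike response form; Gerstner and Kistler 2002),

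$$x(t)=\xi(t)-\sum_{k\ge1:\,t_k\le t}\chi_b(t-t_k),$$

where $\xi$ is the voltage without resets. The kernel solves $\chi''+2\zeta\chi'+\Omega^2\chi=0$ with $\chi_b(0)=\Delta$ and $\chi_b'(0)=\hat b$. Consequently

$$\chi_b=\chi_{b_0}+\hat b\kappa\ge\chi_{b_0},\qquad \chi_{b_0}'=-\Omega^2\Delta\,\kappa\le0.$$

Suppose that $s_k\le t_k$ for $k<n$, but $t_n<s_n$. At time $t_n$ the first neuron has fired exactly $n-1$ spikes, and its voltage is

$$\xi(t_n)-\sum_{k=1}^{n-1}\chi_{b_0}(t_n-s_k)\ \ge\ \xi(t_n)-\sum_{k=1}^{n-1}\chi_b(t_n-t_k)=\theta .$$

This contradicts $t_n<s_n$. The claim follows by induction.

**Underdamped neurons with weak noise**

Let $\psi=0$, $\omega^2>0$ and $b>b_0$. We show that

$$\theta=\frac{\rho\Delta}{1+\rho}\quad\Longrightarrow\quad r(b)\ge e^{c/\sigma^2}\,r(b_0)\ \text{ for all small }\sigma. \tag{8}$$

*Step 1: a single ISI.* For this value of $\theta$ we have $x_r=-\theta/\rho$. By eq. (4), the noiseless orbit from $(x_r,p)$ is at $(\theta,-\rho p)$ at time $\pi/\omega$, for every $p$. Its voltage is $x_0(t)+p\kappa(t)$, where $x_0$ increases strictly from $x_r$ to $\theta$ on $[0,\pi/\omega]$. Let $h(p)$ be its velocity when it first reaches $\theta$.

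For $p\le0$ this happens at time $\pi/\omega$, and $h(p)=\rho|p|$. For $p>0$ the voltage has exactly one critical point in $(0,\pi/\omega)$, a maximum above $\theta$. The first crossing is therefore earlier and transversal. Let $P_p(x)$ be the velocity along this part of the orbit. Orbits do not cross, so $P_p>P_0$. Since $d\|z\|^2=-4\zeta P_p\,dx$ and $h(0)=0$,

$$h(p)^2-p^2=-4\zeta\int_{x_r}^{\theta}(P_p-P_0)\,dx<0.$$

Thus $h$ is continuous, and $0<h(p)<|p|$ for $p\ne0$.

With noise, $x(\pi/\omega)=\theta+\sigma G_1(\pi/\omega)$, so $T\le\pi/\omega$ with probability at least $1/2$. On this event, $T$ is close to the noiseless hitting time whenever $\sigma G$ is uniformly small. Indeed, any limit of such times is a time in $[0,\pi/\omega]$ at which the limiting orbit equals $\theta$ without having exceeded it, and there is only one such time. By compactness, for all $K,\varepsilon>0$ and small $\sigma$,

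$$\mathbb P\big(T\le\pi/\omega,\ |p(T)-h(p)|\le\varepsilon\big)\ge\tfrac13\qquad(|p|\le K). \tag{9}$$

*Step 2: the increment $b$.* Without noise, successive post-spike velocities follow the map $p\mapsto h(p)-\hat b$. Its values are at least $-\hat b$, and it lowers positive velocities by at least $\hat b$. On $[-\hat b,0]$ it is a contraction with fixed point $p^*=-\hat b/(1+\rho)$. Let $U$ be a small interval centered at $p^*$, and put $K=2\hat b$.

Call an ISI *short* if it is at most $L=2\pi/\omega$, and *long* otherwise. There is $c_1\in(0,I)$ such that, with $q=e^{-c_1/\sigma^2}$ and $\sigma$ small, the following hold.

- From $U$, the ISI is short and the next post-spike velocity is in $U$, with probability at least $1-q$. This follows from transversality and the Gaussian tail of $\sup_{[0,L]}\|G\|$.
- From $|p|>K$, the ISI is short with probability at least $1-q$, because $\max_{[0,L]}(x_0+p\kappa)$ exceeds $\theta$ by a fixed margin.
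- From $|p|\le K$, eq. (9) leads to $U$ through a fixed number $n_0$ of short ISIs, with probability at least $3^{-n_0}$.

Hence, after any spike, the next $n_\sigma=\lfloor1/(2q)\rfloor$ ISIs are all short with probability at least $\alpha=3^{-n_0}/4$. Among the first $n$ ISIs, at most $n/n_\sigma+1$ are long and followed by such a run. The expected number of long ISIs is therefore at most $(n/n_\sigma+1)/\alpha$. By eq. (7) and the Markov property, for small $\sigma$,

$$1/r(b)\le L+\frac{e^{(I+\eta)/\sigma^2}}{\alpha n_\sigma}\le e^{(I-c_1+2\eta)/\sigma^2}. \tag{10}$$

*Step 3: the increment $b_0$.* Spikes now leave $p$ unchanged, and the iterates of $h$ tend to 0 uniformly on bounded sets. The orbit with $p=0$, continued without reset, touches the threshold only at time $\pi/\omega$ and converges to the origin.

An additional input $-\varepsilon$ during $[0,\pi/\omega]$ lowers $x(\pi/\omega)$ by $\varepsilon(1+\rho)/(g+a)$. For small $\varepsilon$, the orbit then stays strictly below threshold and enters the interior of $\mathcal B$. By the Cameron–Martin formula, any input $j(t)$ on a finite interval satisfies

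$$\mathbb P\Big(\sup_t\Big|\sigma B_t-\int_0^tj\Big|<\varepsilon'\Big)\ge e^{-\int j^2/(2\sigma^2)}\;\mathbb P\big(\sup_t|\sigma B_t|<\varepsilon'\big). \tag{11}$$

So there is an interval $U_0$ around 0, depending on $\eta$, from which $\mathcal B$ is reached before the next spike with probability at least $e^{-\eta/\sigma^2}$. By eq. (7), an ISI starting in $U_0$ has mean at least $e^{(I-2\eta)/\sigma^2}$.

It remains to show that a fixed fraction of ISIs start in $U_0$. Take $K$ large and $\varepsilon$ small, and consider the event $\sup_{[0,L]}\|\sigma G\|\le\varepsilon$.

- If $p<-K$, then $T$ is close to $\pi/\omega$, and $|p(T)|\le(1+\rho)|p|/2$.
- If $p>K$, then $T\le C/p$. Along the noiseless orbit $p+2\zeta x$ has derivative $-\Omega^2x$, so $0<p(T)\le p-2\zeta\Delta+C(\varepsilon+1/K)$.

In both cases $|p|$ decreases by at least a fixed amount. The complementary event has vanishing probability, and we always have

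$$|p(T)|\le|p|+\Omega|x_r|+\|\Xi(T)\|. \tag{12}$$

By Lemma 2, a multiple of $|p|$ therefore satisfies the drift condition of Lemma 1, uniformly for small $\sigma$. Equation (9) supplies the accessibility of $U_0$. Thus $\Lambda$ is bounded, and $1/r(b_0)\ge e^{(I-3\eta)/\sigma^2}$ for small $\sigma$. Together with eq. (10) and the choice $\eta<c_1/5$, this proves eq. (8).

**Underdamped neurons with large increments**

Consider any of the three models with $\omega^2>0$, and fix $\mu$ and $\sigma$. We show that $r\to\omega/\pi$ as $b\to\infty$.

For large $|p|$, the term $p\kappa(t)$ dominates the voltage in eq. (3), except near the zeros of $\kappa$. As $p\to+\infty$, we have $T\to0$ and $p(T)/p\to1$ in probability. As $p\to-\infty$, we have $T\to\pi/\omega$ and $p(T)/|p|\to\rho$. In the second case an immediate spike has vanishing probability, since $x_r<\theta$ and $\Xi$ is small at small times. For bounded $p$, eq. (12) bounds $p(T)$ in $L^2$.

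Let $Y_n$ be the post-spike velocity divided by $\hat b$. Then, in probability and uniformly for bounded $Y_0=y$,

$$Y_1-\big[\max(y,-\rho y)-1\big]\to0\qquad(b\to\infty).$$

The limiting map takes bounded sets into $[-1,0]$ in finitely many steps. There it is a contraction with fixed point $-1/(1+\rho)$. Let $U$ be a small interval centered at this point.

For $|y|>K=2/\rho$, we have $p(T)\ge\hat b$ with probability tending to 1, uniformly in $y$. Equation (12) and Lemma 2 then give $\mathbb E_y|Y_1|\le|y|-1/2$. Lemma 1 applies with $W=2|y|$, $A=4$, $\alpha=1/2$ and a fixed $n_0$. From $U$, the probability of leaving $U$ tends to 0 and $W(Y_1)$ is bounded in $L^2$. Hence $\Lambda\to0$.

Finally, the Markov property gives $\mathbb E_zT^2\le2(\sup_z\mathbb E_zT)^2$, which is finite and independent of $b$. The mean ISI therefore tends to $\pi/\omega$.

**Limit of weak damping**

We now measure time in units of $\tau$. Put $Q=\sqrt{a\tau}$, $X=x/(\sigma\sqrt\tau)$ and $Y=u/(\sigma\sqrt a)$. For all three models, $Z=(X,Y)$ obeys

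$$dX=[QY+f(X)]\,dt+dB,\qquad dY=-(QX+Y)\,dt, \tag{13}$$

with $f(X)=-g\tau X+(\sqrt\tau/\sigma)\,\psi(V^*+\sigma\sqrt\tau X)$. A spike maps $(\Theta,Y)$ to $(\Theta-D,Y-\beta)$, where

$$\Theta=\frac{\theta}{\sigma\sqrt\tau},\qquad D=\frac{\Delta}{\sigma\sqrt\tau},\qquad \beta=\frac{b}{\sigma\sqrt a}.$$

We let $Q\to\infty$ with $f,\Theta,D,\beta$ fixed, and assume $\delta:=D(2\Theta-D)>0$. Define

$$\Phi(s)=s^2-\frac2\pi\int_0^{2\pi}\!\!\int_0^{s\cos\vartheta}\!f(X)\,dX\,d\vartheta,$$

$$\mathcal G\varphi(R)=4\int_R^\Theta\frac{e^{\Phi(s)}}{s}\int_0^s s'e^{-\Phi(s')}\varphi(s')\,ds'\,ds,\qquad S_1=\mathcal G1,\qquad S_2=2\,\mathcal GS_1. \tag{14}$$

For $\delta<\beta^2$ write $y_1=\sqrt{\beta^2-\delta}$, and put

$$(m,R_*^2)=\begin{cases}\big(1,\ \Theta^2-\delta+\beta^2\big),&\delta\ge\beta^2,\\[2pt] \big(2,\ \Theta^2-2y_1(\beta-y_1)\big),&\delta<\beta^2.\end{cases} \tag{15}$$

We show that the $j$-th steady-state ISI moment tends to $S_j(R_*)/m$ for $j=1,2$.

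Let $Y_n$ now denote the value of $Y$ just before the $n$-th spike. If $Y_n=y$, the amplitude $|Z|$ after the reset is $R(y)$, where $R(y)^2=\Theta^2-\delta+(y-\beta)^2$. We will compare the chain $Y_n$ with the map

$$F(y)=\sqrt{\max\{(y-\beta)^2-\delta,\,0\}}.$$

*Step 1: uniform bounds.* The linear part of eq. (13) generates a contraction semigroup with upper left entry $e^{-(1+g\tau)t/2}\cos(\omega\tau t)+O(1/Q)$. For $t\in[1,2]$, the Gaussian part of $X(t)$ therefore has variance bounded below, and the contribution of $\psi$ is bounded. As in Lemma 2, $\mathbb P(T\le2)\ge c$ from every state. Hence $T$ has exponential tails, uniformly in the initial state and in large $Q$.

The function $Xf(X)$ is bounded above on $X\le\Theta$. There the generator $\mathcal L$ satisfies $\mathcal L(1+|Z|^2)^j\le C(1+|Z|^2)^{j-1}$ for $j=1,2$. The case $j=1$ gives

$$\mathbb E|Z(T)|^2\le|Z(0)|^2+C\,\mathbb ET. \tag{16}$$

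The case $j=2$ shows that $\mathbb E|Z(t\wedge T)|^4$ grows at most quadratically in $t$. For bounded initial states, the exponential tails and the Cauchy–Schwarz inequality then bound $\mathbb E\int_0^T|Z|^2dt$, and hence $\mathbb E|Z(T)|^4$.

*Step 2: a single ISI.* Let $\mathcal R_s$ be clockwise rotation by the angle $s$. Let $\mathcal E$ be the event that $T\le Q$ and that $\int_0^t\mathcal R_{-Qs}(1,0)^\top dB_s$ varies by at most $\varepsilon$ on every interval of length $2\pi/Q$ in $[0,Q+1]$. Step 1 and a Gaussian union bound give $\mathbb P(\mathcal E^c)\le e^{-cQ}$, with $c$ depending on $\varepsilon$. On $\mathcal E$, Gronwall's inequality in the rotating frame gives

$$|Z(t'+t)-\mathcal R_{Qt}Z(t')|\le C\big[(1+|Z(t')|)\,t+\varepsilon\big]\qquad(t'\le T,\ t\le2\pi/Q). \tag{17}$$

Suppose that $Z(0)$ lies in a bounded set and $Q$ is large. As soon as the amplitude is at least $\Theta+2C\varepsilon$, eq. (17) forces a spike within one revolution. Since $|Z(T)|\ge\Theta$, we obtain on $\mathcal E$

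$$|Z(T)|=\max(|Z(0)|,\Theta)+O(\varepsilon), \tag{18}$$

and the same estimate holds for $\sup_{t\le T}|Z(t)|$.

For a start at the reset point belonging to $Y_0=y$, this says that $|Y_1|$ is close to $F(y)$. Unless $F(y)$ is small, the rigid rotation first crosses the threshold transversally with $Y=+F(y)$, which fixes the sign. Thus, for all $K,\varepsilon>0$,

$$\mathbb P_y(|Y_1-F(y)|>\varepsilon)\le e^{-cQ}\qquad(|y|\le K). \tag{19}$$

Now let $|y|>K$, with $K$ large and $\varepsilon$ small. The rigid rotation has $X=(\Theta-D)\cos Qt+(y-\beta)\sin Qt$, and $|\Theta-D|<\Theta$. On $\mathcal E$, eq. (17) gives $QT\le\pi/4$ if $y>0$, and $|QT-\pi|\le\pi/4$ if $y<0$. In both cases $Y_1\ge|y|/2$.

Using Step 1 on $\mathcal E^c$, we get $\mathbb E_yT=O(1/Q)$ and $\mathbb E_yY_1\ge|y|/4\ge\beta/2$. Since $R(Y_1)^2=|Z(T)|^2-\delta+\beta^2-2\beta Y_1$, eq. (16) yields

$$\mathbb E_yR(Y_1)^2\le R(y)^2-\delta/2\qquad(|y|>K).$$

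Hence $W=2R^2/\delta$ satisfies the drift condition of Lemma 1, with $A$ independent of $Q$.

*Step 3: ISI moments.* Write $\mathcal L=Q\mathcal J+\mathcal L_1$, where

$$\mathcal J=Y\partial_X-X\partial_Y,\qquad \mathcal L_1=\tfrac12\partial_X^2+f\partial_X-Y\partial_Y .$$

For a radial function $H$, the average of $\mathcal L_1H$ over the circle of radius $s$ is $e^{\Phi}(se^{-\Phi}H')'/(4s)$.

Let $\varphi$ be bounded, smooth and even, and take $H=\mathcal G\varphi$. Then $H$ is smooth on the plane, and $k=\mathcal L_1H+\varphi$ has zero average on every circle around the origin. The function

$$H_1(Z)=-\frac1{2\pi}\int_0^{2\pi}\vartheta\,k(\mathcal R_\vartheta Z)\,d\vartheta$$

satisfies $\mathcal JH_1=-k$. Therefore $\mathcal L(H+H_1/Q)=-\varphi+O(1/Q)$ on bounded sets.

We apply Dynkin's formula up to $T$ or the exit from a large disc, whichever comes first. By Step 1, eq. (18) and $H(\Theta)=0$,

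$$\mathbb E\int_0^T\varphi(|Z|)\,dt\to\mathcal G\varphi(|Z(0)|\wedge\Theta),$$

uniformly for bounded initial states. By approximation this extends to bounded continuous $\varphi$. Taking $\varphi=1$, and then using $\mathbb ET^2=2\,\mathbb E\int_0^T\mathbb E_{Z(t)}T\,dt$, we find

$$\mathbb E_yT^j\to S_j(R(y)\wedge\Theta)\qquad(j=1,2), \tag{20}$$

uniformly for bounded $y$.

*Step 4: the map $F$.* For $y\ge\beta$ we have $F(y)^2\le\max(y^2-\delta,0)$, so every orbit enters $[0,\beta]$. If $\delta\ge\beta^2$, then $F=0$ on this interval, and every orbit ends at the fixed point 0.

If $\delta<\beta^2$, then $F(0)=y_1$ and $(y_1-\beta)^2-\delta=-2y_1(\beta-y_1)<0$. So $F$ vanishes near $y_1$, and $\{0,y_1\}$ is a cycle. The interval $[0,\beta]$ is invariant, and on it $F'\le-\beta/y_1<-1$ wherever $F>0$. Every orbit therefore ends on the cycle, unless it lands exactly on the repelling fixed point $y^*=y_1^2/(2\beta)$.

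The attractor, $\{0\}$ or $\{0,y_1\}$, has arbitrarily small compact neighborhoods $U$ that $F$ maps into their interior. In the first case take $U=[-\varepsilon',\varepsilon]$. In the second take $U=[-\varepsilon',\varepsilon']\cup[y_1-\varepsilon,y_1+\varepsilon]$. Here $\varepsilon'$ is sufficiently small compared with $\varepsilon$.

*Step 5: concentration on the attractor.* By eq. (19), the probability of leaving $U$ in one step is at most $e^{-c_UQ}$ for some $c_U>0$. If the $F$-orbit of $y$ ends on the attractor, then from a neighborhood of $y$ the chain reaches $U$ in a bounded number of steps with probability tending to 1.

Otherwise the chain comes arbitrarily close to $y^*$. On the time scale $s=Qt$ the noise has amplitude $Q^{-1/2}$. Let $X^0(s)$ be the voltage along the rigid rotation from the reset point belonging to $y^*$. An additional input $\varepsilon X^0(s)$ raises the squared amplitude at the transversal threshold crossing by $2\varepsilon\int(X^0)^2ds+O(\varepsilon^2)$. It thus moves the arrival point to a nearby point different from $y^*$, whose orbit ends on the cycle. By eq. (11), for any $\eta>0$ and small enough $\varepsilon$, the noise follows this input with probability at least $e^{-\eta Q/2}$.

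By compactness of $[-K,K]$, Lemma 1 applies with $\alpha=e^{-\eta Q}$ and with $n_0$ independent of $Q$. The fourth-moment bound of Step 1 gives $\Lambda\le Ce^{(\eta-c_U/2)Q}$. Choosing $\eta<c_U/2$, we obtain $\Lambda\to0$.

When $m=2$, eq. (19) shows that the chain alternates between the two parts of $U$, except with exponentially small probability per step. Each part then carries a fraction of steps tending to $1/2$. Now use eq. (20) and the uniform moment bounds, and shrink $U$. For $m=1$ we have $R(0)=R_*$. For $m=2$ we have $R(0)>\Theta$ and $R(y_1)=R_*$. The limiting moments are therefore $S_j(R_*)/m$, as claimed.

## Results

**A sharp condition for an excitatory spike-triggered current**

We first compare two neurons that differ only in their spike-triggered increment. The ordering of spike times and eq. (8) give the following dichotomy.

**Theorem 1.** *Consider the aLIF or aPIF model. Let $b_0=g(V_s-V_r)$ and fix any $b>b_0$.*

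1. *If $4a\tau\le(1-g\tau)^2$, then $r(b)\le r(b_0)$ for every $\mu$ and $\sigma$.*
2. *If $4a\tau>(1-g\tau)^2$, choose $\mu$ such that $V_s-V^*=\rho\Delta/(1+\rho)$. Then there is $c>0$ such that $r(b)\ge e^{c/\sigma^2}r(b_0)$ for all sufficiently small $\sigma$.*

For the aPIF model $b_0=0$. A spike-triggered current of any size can therefore raise the rate exactly when $a\tau>1/4$, although eq. (5) always predicts a decrease.

At the input in part 2, the rebound after a reset just touches the threshold if $b=b_0$. Spiking then soon stops. A larger increment deepens the trough and strengthens the rebound, so that one noise-induced spike can start an exponentially long train.

As an example, take the aPIF model with values used by Ladenbauer et al. (2014): $\tau=200$ ms, $V_s=-40$ mV, $V_r=-70$ mV, $E_w=-80$ mV and a capacitance of 1 µF/cm². The critical conductance is $a=0.00125$ mS/cm², near the bottom of their range of 0 to 0.06 mS/cm². At $a=0.06$ mS/cm² the input in part 2 is $\mu\approx1.7$ mV/ms. For $b=0.3$ µA/cm², $w$ stays above 1.3 µA/cm² along the noiseless rebound orbit, so the current remains outward.

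**Spike rate for strong spike-triggered adaptation**

A divisive current would silence the neuron as $b$ grows. An underdamped neuron instead approaches a rate that does not depend on its input.

**Theorem 2.** *Consider the aEIF, aLIF or aPIF model with $4a\tau>(1-g\tau)^2$. For every $\mu$ and every $\sigma>0$,*

$$\lim_{b\to\infty}r=\frac\omega\pi=\frac{\sqrt{4a\tau-(1-g\tau)^2}}{2\pi\tau}.$$

In the example above this rate is about 5.5 Hz. For $b=0$ the rate tends to zero as $\mu\to-\infty$. Hence, in every underdamped model and at every noise level, the ratio $r(b)/r(0)$ is unbounded over $\mu$ and $b$.

**Negative gain for weak damping**

We next consider the limit $Q=\sqrt{a\tau}\to\infty$ of eq. (13). In all three models it is obtained by increasing $a$ at fixed $V^*$ and $b/\sqrt a$. In the aPIF model it is also obtained at fixed $a$ and $\mu$, by letting $\tau\to\infty$ with $\sigma$ and $b$ proportional to $\tau^{-1/2}$.

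**Theorem 3.** *Let $V^*<(V_s+V_r)/2$, and let $Q\to\infty$ with $f,\Theta,D,\beta$ fixed. With the quantities of eqs. (14) and (15), if $\delta\ne\beta^2$ then*

$$\tau r\to\frac{m}{S_1(R_*)},\qquad \mathrm{CV}^2\to\frac{m\,S_2(R_*)}{S_1(R_*)^2}-1 .$$

*If $\delta=\beta^2$, that is, if*

$$V^*=\frac{V_s+V_r}{2}-\frac{\tau b^2}{2a\Delta}, \tag{21}$$

*then $\tau r\to\infty$.*

For the aLIF and aPIF models, with $\lambda=1+g\tau$, the limiting I-O curve is

$$\tau r=m\left[\int_{R_*^2}^{\Theta^2}\frac{e^{\lambda s}-1}{\lambda s}\,ds\right]^{-1}. \tag{22}$$

Fix $\beta>0$, and let $\mu_1$ be the input given by eq. (21). Let $\mu_2>\mu_1$ correspond to any fixed $\Theta$ with $0<\delta<\beta^2$. Theorem 3 gives

$$r(\mu_1)/r(\mu_2)\to\infty.$$

Thus, for sufficiently large $Q$, the I-O curve of each of the three models is not monotone. The position of the pole does not depend on the noise intensity.

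The cause is a change from single spikes ($m=1$) to doublets ($m=2$). At $\mu_1$, the increment restores exactly the oscillation amplitude that the voltage reset removes, so the next spike needs only a small fluctuation. At a larger input the rebound produces a second spike. This spike occurs while the voltage is still rising, so its increment opposes the motion and leaves the amplitude below threshold. Near $\mu_1$, the longer wait outweighs the extra spike.

Both currents are needed for the pole. In the aPIF model with $b=0$, the trial-averaged rate $\bar r$ is an upper bound for all parameter values, by eq. (6). With $\beta>0$, eq. (5) gives the finite limit $\tau\bar r\to1/\delta$, which the true rate at $\mu_1$ exceeds by an unbounded factor.

**ISI variability for weak damping**

Theorem 3 also shows that a subthreshold current can lower both the rate and the CV. Take the aPIF model with $b=0$ and $E_w=V_r-\mu/a$, so that $\Theta=D$ and $R_*=0$. As $D\to0$, eq. (14) gives $S_1(0)\sim D^2$ and $S_2(0)\sim3D^4/2$.

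Choosing first $\tau$ and then $a$ large therefore brings $r$ arbitrarily close to $\sigma^2/\Delta^2$, and $\mathrm{CV}^2$ arbitrarily close to $1/2$. Without adaptation, $r=\mu/\Delta$ and $\mathrm{CV}^2=\sigma^2/(\mu\Delta)$. Both are larger whenever $\sigma^2/\Delta<\mu<2\sigma^2/\Delta$. In this limit trial averaging gives the correct rate, but it predicts $\mathrm{CV}^2=1$ and hence an increase of variability.

## Discussion

We have shown that subthreshold adaptation can change the sign of the effect of spike-triggered adaptation. In the linear models, relative to the increment $b_0$, this becomes possible exactly at the onset of damped oscillations. When the damping is sufficiently weak, the two currents together also reverse the gain.

**Methodological aspects**

Earlier calculations for noisy neurons with a subthreshold current commonly treat that current as slow (Brunel et al. 2003; Richardson 2009; Ladenbauer et al. 2014) or expand around a periodic orbit (Shiau et al. 2015). In an underdamped neuron the voltage and the current share one timescale. Moreover, the rate in Theorem 1 depends on rare transitions between spiking and rest.

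The reduction of a weakly damped oscillator to a radial diffusion is known (Baxendale and Greenwood 2011), as is the corrector method that we used for it (Papanicolaou et al. 1977). Ditlevsen and Greenwood (2013) applied this reduction to the Morris–Lecar neuron, with a fitted firing probability and a reset to zero amplitude. Theorem 3 adds the steady state generated by the actual reset rule, from which the doublets and the pole arise. The square root in the map $F$ is the singularity familiar from grazing impacts (Nordmark 1991).

**Modulation of spike rate and gain**

Ly et al. (2011) explained an increase of rate under BK currents by a negative part of the phase response curve. Their criterion concerns a given periodic orbit. Theorem 1 gives a necessary and sufficient condition on the model parameters, and its first part holds at every noise level. Decreasing I-O curves are known from deterministic models whose oscillations cease at large input (see, e.g., Fernandez Lorden et al. 2026). The decrease found here occurs where noise is needed to sustain spiking, and it requires no saturation or inactivation.

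**Limitations**

Theorem 1 compares increments with $b_0$. It does not establish that the rate is monotone in $b$ whenever oscillations are absent.

We have not bounded the value of $Q$ needed for negative gain. A heuristic estimate suggests that the peak of $\tau r$ grows only like $Q^{1/4}$, so we do not claim this effect for cortical parameter values.

Finally, with the leak conductance of Ladenbauer et al. (2014), the linear part of the aEIF model is underdamped only for $a$ above about 0.10 mS/cm². Our results therefore do not conflict with their numerical findings for that model. They identify regimes in which the qualitative predictions of the aPIF formula fail.
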